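# A moment inequality solution to Veliov's singularly perturbed control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Artstein's explicit solution to Veliov's singularly perturbed control problem. An elementary moment inequality bounds the long-run average payoff of every trajectory, and a symmetric periodic orbit attains the bound.

**Keywords:** singular perturbations, optimal control, limit occupational measures, Markov moment problem

## 1. Introduction

This paper concerns the behavior, as $\varepsilon\to0^+$, of the problem

$$
\begin{aligned}
&\text{maximize} && \int_0^1 |y_1(t)-2y_2(t)|\,dt\\
&\text{subject to} && \varepsilon\frac{dy_1}{dt}=-y_1+u,\qquad \varepsilon\frac{dy_2}{dt}=-2y_2+u,
\end{aligned}
\tag{1.1}
$$

where $u$ is measurable with values in $[-1,1]$ and the initial state $y(0)\in\mathbb R^2$ is given.

The example is due to Veliov (1996). It defeats order reduction: setting $\varepsilon=0$ makes the integrand vanish, whereas oscillating controls keep the payoff away from zero. Artstein (2002, Theorems 3.1–3.3) solved the problem. He showed that a symmetric "eye shaped" periodic orbit carries an optimal limit occupational measure, computed the orbit and its value $0.29129$, and derived a near optimal feedback. We give a new proof of these three theorems.

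The original proof first develops a theory of relatively optimal trajectories for general systems. It then selects a controllable region, establishes a bang-bang property, removes loops from planar trajectories, and argues geometrically for symmetry. Later, Artstein and Bright (2010) proved that, under general conditions, planar problems with an averaged payoff have stationary or periodic solutions, possibly with relaxed controls; see also Bright (2015). That theorem supplies periodicity, but does not by itself identify the orbit.

We use none of these results, and we need no information about the existence or structure of maximizers. The unscaled payoff is the total variation of $y_1-y_2$, whose derivative vanishes exactly on the line $y_1=2y_2$. We bound the change of $y_1-y_2$ between any two visits to this line, for an arbitrary control, and add up the bounds.

The orbit, the function of one variable whose maximum is the value, and the feedback are Artstein's. Inequality (2.6) below is the simplest condition in Markov's moment problem, see Krein and Nudelman (1977). For the use of that problem in time optimal control see Korobov and Sklyar (1989). Bounding an average by means of a telescoping term is also standard, see Willems (1972) and Gaitsgory and Manic (2013). Our contribution is the sharp estimate of Lemma 2.1 and the proof built on it.

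Section 2 establishes the upper bound. Section 3 exhibits the orbit that attains it and deduces the theorems.

## 2. A bound for general trajectories

In the fast time $s=t/\varepsilon$ the equations become

$$
y_1'=-y_1+u,\qquad y_2'=-2y_2+u. \tag{2.1}
$$

A *trajectory* is a solution of (2.1) with a measurable control satisfying $|u|\le1$. We write

$$
J(S)=\int_0^S|y_1(s)-2y_2(s)|\,ds,
$$

so that the payoff in (1.1) is $\varepsilon J(1/\varepsilon)$. We call the line $y_1=2y_2$ the *diagonal*. The equations and the payoff are invariant under $(y,u)\mapsto(-y,-u)$, and

$$
(y_1-y_2)'=-(y_1-2y_2). \tag{2.2}
$$

The constants of the solution come from the function $\tanh^2(\tau/2)/\tau$, $\tau>0$. Its logarithmic derivative is $2/\sinh\tau-1/\tau$. Since $\sinh\tau/\tau$ increases strictly from $1$ to $\infty$, the function attains its maximum at the unique positive root $T$ of $\sinh T=2T$. Put

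$$
\eta=\tanh^2(T/2),\qquad m=\eta/T .
$$

Numerically, $T\approx2.177319$, $\eta\approx0.634234$ and $m\approx0.291291$. By construction,

$$
\tanh^2(\tau/2)\le m\tau\qquad\text{for all }\tau\ge0. \tag{2.3}
$$

LEMMA 2.1 *Suppose that a trajectory is at $(a,a/2)$ at time $s_0$ and at $(b,b/2)$ at time $s_1\ge s_0$, where $|a|,|b|<1$. Then*

$$
\frac{|a-b|}{2}\le m\tau,\qquad\text{where}\quad \tau=s_1-s_0+\frac12\log\frac{1-b^2}{1-a^2}. \tag{2.4}
$$

*Proof.* By time invariance and symmetry we may take $s_0=0$ and $a\ge b$. Put $q=e^{s_1}$ and $f(w)=\frac12(1+u(\log w))$ for $1\le w\le q$. By (2.1),

$$
\big(e^s(1+y_1)\big)'=e^s(1+u),\qquad \big(e^{2s}(1+2y_2)\big)'=2e^{2s}(1+u).
$$

Integrating, and writing $A=1+a$ and $B=1+b$, we get

$$
2\int_1^q f(w)\,dw=Bq-A,\qquad 4\int_1^q wf(w)\,dw=Bq^2-A. \tag{2.5}
$$

Since $0\le f\le1$,

$$
\Big(\int_1^q f(w)\,dw\Big)^2=2\int_1^q f(w)\int_w^q f(v)\,dv\,dw\le2\int_1^q(q-w)f(w)\,dw. \tag{2.6}
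$$

By (2.5) this reads $(Bq-A)^2\le 2Bq^2-4Aq+2A$, that is,

$$
(1-b^2)q^2+(1-a^2)\ge2(1+a)(1-b)q.
$$

Divide by $2q\sqrt{(1-a^2)(1-b^2)}$. The left side becomes $\cosh\tau$, which is the reason for the choice of $\tau$. With $c=(a+b)/2$ and $d=(a-b)/2\in[0,1)$ we obtain

$$
\cosh\tau\ge\sqrt{\frac{(1+a)(1-b)}{(1-a)(1+b)}}=\sqrt{\frac{(1+d)^2-c^2}{(1-d)^2-c^2}}\ge\frac{1+d}{1-d}.
$$

Hence

$$
d\le\frac{\cosh\tau-1}{\cosh\tau+1}=\tanh^2(\tau/2).
$$

Finally, $(1+b)q\ge1+a$ by (2.5), and $(1-b)q\ge1-a$ because $a\ge b$ and $q\ge1$. Multiplying these inequalities gives $\tau\ge0$, so (2.3) yields $d\le m\tau$. ∎

PROPOSITION 2.1 *For every trajectory and every $S\ge0$,*

$$
J(S)\le mS+2+|y_1(0)|+|y_2(0)|. \tag{2.7}
$$

*Proof.* Keep the control and move the initial state to the origin. This subtracts $y_1(0)e^{-s}-2y_2(0)e^{-2s}$ from $y_1-2y_2$, so it changes $J(S)$ by at most $|y_1(0)|+|y_2(0)|$. We may therefore assume that $y(0)=0$. Then $|y_1(s)|<1$ and $|y_2(s)|<\frac12$ for all $s$.

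Let $Z$ be the closed set of times in $[0,S]$ at which the trajectory is on the diagonal. It contains $0$. Put

$$
\sigma=\max Z,\qquad \theta(s)=s+\tfrac12\log\big(1-y_1(s)^2\big).
$$

For $s_0\le s_1$ in $Z$, the number $\tau$ in (2.4) is $\theta(s_1)-\theta(s_0)$. In particular, $\theta$ is nondecreasing on $Z$.

On a component $(s_0,s_1)$ of $[0,\sigma]\setminus Z$ the function $y_1-2y_2$ has constant sign, and at the endpoints $y_1-y_2=y_1/2$. By (2.2) and Lemma 2.1,

$$
\int_{s_0}^{s_1}|y_1-2y_2|\,ds=\tfrac12|y_1(s_1)-y_1(s_0)|\le m\big(\theta(s_1)-\theta(s_0)\big).
$$

The intervals $(\theta(s_0),\theta(s_1))$ of different components are disjoint and lie in $[\theta(0),\theta(\sigma)]\subset[0,S]$. Since the integrand vanishes on $Z$, summation gives $J(\sigma)\le mS$.

On $(\sigma,S]$ the sign is again constant. As $|y_1-y_2|$ is at most $\frac12$ at time $\sigma$ and at most $\frac32$ at time $S$, (2.2) gives $J(S)-J(\sigma)\le2$. ∎

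## 3. Solving (1.1) by attaining the bound

We use the terminology of Artstein (2002). The *occupational measure* of a trajectory on a bounded time interval is the distribution of $y(s)$ when $s$ is uniformly distributed in that interval. A *limit occupational measure* is a weak limit of such measures along intervals whose lengths tend to infinity. The trajectories involved are said to *generate* it. The value of a measure is

$$
\operatorname{val}(\mu)=\int_{\mathbb R^2}|y_1-2y_2|\,\mu(dy).
$$

A periodic orbit is *eye shaped* if a period consists of one arc with $u=-1$ and one with $u=1$. It is *symmetric* if it is invariant under $y\mapsto-y$.

Let $r=\sqrt\eta=\tanh(T/2)$ and $p=\big(r,\ r/(1+\eta)\big)$.

LEMMA 3.1 *Start at $p$ and apply $u=-1$ and $u=1$ alternately, each for $T$ units of time. The result is a symmetric eye shaped orbit $E$ of period $2T$, which switches at $\pm p$ and passes through $\pm(\eta,\eta/2)$.*

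*Proof.* On the first arc,

$$
1+y_1(s)=(1+r)e^{-s},\qquad 1+2y_2(s)=\frac{(1+y_1(s))^2}{1+\eta}. \tag{3.1}
$$

Since $e^{-T}=(1-r)/(1+r)$, we have $y(T)=-p$. On the way $y_1$ takes the value $\eta\in(-r,r)$, and then $y_2=\eta/2$. By symmetry the second arc is the negative of the first, and it ends at $p$. ∎

Let $\mu^*$ be the occupational measure of one period of $E$. Repeating the period shows that $\mu^*$ is a limit occupational measure.

THEOREM 3.1 *Every limit occupational measure $\mu$ of (2.1) generated by trajectories lying in a common bounded set satisfies*

$$
\operatorname{val}(\mu)\le\operatorname{val}(\mu^*)=m.
$$

*Thus the maximum is attained on the symmetric eye shaped orbit through $\pm(\eta,\eta/2)\approx\pm(0.63423,\,0.31712)$, and it equals $m\approx0.29129$.*

*Proof.* Let $\mu_i\to\mu$ be the generating occupational measures, on intervals of lengths $S_i\to\infty$. By (2.7), $\operatorname{val}(\mu_i)\le m+C/S_i$ with $C$ independent of $i$. All the measures are supported in one compact set, so $\operatorname{val}(\mu)\le m$. This applies in particular to $\mu^*$.

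During a period of $E$ the quantity $y_1-y_2$ passes from $\eta/2$ to $-\eta/2$ and back. By (2.2), $\operatorname{val}(\mu^*)\ge2\eta/(2T)=m$. ∎

REMARK 3.1 Artstein maximizes over measures generated in the region $D$ enclosed by the trajectories issuing from $\pm(1-\delta,\frac12)$ with $u=\mp1$, for small $\delta>0$. This region is given by the two inequalities $(1\pm y_1)^2\le\kappa(1\pm2y_2)$, with $\kappa=(2-\delta)^2/2$. By (3.1), $E$ bounds the region of the same form with $\kappa=1+\eta<2$. Hence $E\subset D$ for small $\delta$, and Theorem 3.1 contains his Theorems 3.1 and 3.2.

We turn to the feedback. By (3.1), the arcs of $E$ with $u=-1$ and $u=1$ lie, respectively, on the graphs of

$$
g_-(x)=\frac12\Big(\frac{(1+x)^2}{1+\eta}-1\Big),\qquad g_+(x)=-g_-(-x).
$$

The first graph is a trajectory with $u=-1$ for $x>-1$, and the second is a trajectory with $u=1$ for $x<1$. They meet only at $\pm p$, because

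$$
g_+(x)-g_-(x)=\frac{r^2-x^2}{1+\eta}. \tag{3.2}
$$

Artstein's switching line consists of a part of each of these trajectories. We join them at $-p$; joining them at $p$ gives the mirror image under $(y,u)\mapsto(-y,-u)$, with the same conclusion. Put

$$
\Gamma_-=\{(x,g_-(x)):x>-r\},\qquad \Gamma_+=\{(x,g_+(x)):x\le-r\}.
$$

Their union $\Gamma$ is the graph of a continuous increasing function on $\mathbb R$. Define

$$
u(y)=\begin{cases}-1&\text{on }\Gamma_-\text{ and to the right of (below) }\Gamma,\\ \phantom{-}1&\text{on }\Gamma_+\text{ and to the left of (above) }\Gamma.\end{cases} \tag{3.3}
$$

As this feedback is discontinuous, we specify that a closed loop solution is one along which $u(y(s))$ is piecewise constant and right continuous. Such a solution is determined by its initial state, and the next proof constructs it.

THEOREM 3.2 *Fix any initial state $y^0\in\mathbb R^2$. Let $V_\varepsilon$ be the value of (1.1), and let $P_\varepsilon$ be the payoff of the closed loop solution of (3.3). There is a constant $C$, depending only on $y^0$, such that for all $\varepsilon>0$,*

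$$
m-C\varepsilon\le P_\varepsilon\le V_\varepsilon\le m+C\varepsilon.
$$

*In particular, $V_\varepsilon\to m$ as $\varepsilon\to0$, and the feedback, which does not depend on $\varepsilon$, is near optimal.*

*Proof.* The upper bound is (2.7). For the lower bound we follow the closed loop solution in the fast time.

Above $\Gamma$ the state is attracted to $(1,\frac12)$, which is strictly below $\Gamma$ since $g_-(1)>\frac12$. Below $\Gamma$ it is attracted to $(-1,-\frac12)$, which is strictly above $\Gamma$ since $g_+(-1)<-\frac12$. Hence the state reaches $\Gamma$ in finite time. It then moves along $\Gamma_-$ or $\Gamma_+$ and arrives at $-p$ at a finite time $s^*$, depending only on $y^0$.

From $-p$ it leaves with $u=1$ along the graph of $g_+$. By (3.2) it stays above $\Gamma$ until it reaches $p\in\Gamma_-$, and from there it returns along $\Gamma_-$ to $-p$. Thus it follows $E$ from time $s^*$ on, earning $2Tm$ in each period. Consequently $J(S)\ge m(S-s^*-2T)$ for all $S\ge0$, and

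$$
P_\varepsilon=\varepsilon J(1/\varepsilon)\ge m-m(s^*+2T)\,\varepsilon. \qquad ∎
$$

REMARK 3.2 The fast time between switches is $T\approx2.17732$. This agrees with formula (3.18) of Artstein (2002). The number $2.25676$ given for it later in that paper appears to be a numerical slip.

## References

ARTSTEIN, Z. (2002) An occupational measure solution to a singularly perturbed optimal control problem. *Control and Cybernetics*, **31**, 623–642.

ARTSTEIN, Z. and BRIGHT, I. (2010) Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control and Optimization*, **48**, 4963–4986.

BRIGHT, I. (2015) Planar infinite-horizon optimal control problems with weighted average cost and averaged constraints, applied to Cheeger sets. *ESAIM: Control, Optimisation and Calculus of Variations*, **21**, 1108–1119.

GAITSGORY, V. and MANIC, L. (2013) Use of approximations of Hamilton-Jacobi-Bellman inequality for solving periodic optimization problems. arXiv:1309.1824.

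KOROBOV, V.I. and SKLYAR, G.M. (1989) Time optimality and the power moment problem. *Mathematics of the USSR-Sbornik*, **62**, 185–206.

KREIN, M.G. and NUDELMAN, A.A. (1977) *The Markov Moment Problem and Extremal Problems.* American Mathematical Society, Providence.

VELIOV, V. (1996) On the model simplification of control/uncertain systems with multiple time scales. *IIASA Working Paper*, WP-96-82, Laxenburg.

WILLEMS, J.C. (1972) Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, **45**, 321–351.
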